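# Optimal splitting of a circular giant tour with a fixed fleet in O(n log log n) time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of cutting a circular giant tour of $n$ customers into exactly $m$ routes for identical capacitated vehicles. Bouzid, Aït Haddadene and Salhi showed that a feasible split can be found, or ruled out, in $O(n(m+h))$ time, where $h$ bounds the size of a route. A recent algorithm of Chi and Lian for Monge graphs leads to an optimal split in $O(n\log n)$ time. We give a deterministic algorithm which finds an optimal split in $O(n\log\log n)$ time on a real RAM, for every fleet size and for arbitrary real costs. It relaxes the fleet size in a Lagrangian fashion and finds the exact multiplier on a compressed planar network. The same bound holds for a limited fleet with a fixed charge per vehicle.

*Keywords:* Routing problems, route-first cluster-second, Lagrangian relaxation, parametric search, planar graphs

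## 1. Introduction

In the capacitated vehicle routing problem (CVRP), identical vehicles based at a depot must serve a set of customers at least cost. The route-first cluster-second approach of Beasley [1] orders the customers in a giant tour and then cuts this tour into routes. Since the work of Prins [2], the cutting step has become a standard component of metaheuristics (see Prins et al. [3]).

Bouzid et al. [4] formulated the version, denoted *Split*(T), in which the tour $T$ is circular and the number $m$ of vehicles is prescribed. They solve it heuristically. Their main theorem states that a repair algorithm finds a feasible split, or proves that there is none, in $O(n(m+h))$ time. Here $h=\lceil Q/\min_i q_i\rceil$, where $Q$ is the capacity and the $q_i$ are the demands. Feasibility requires $mh\ge n$, so on feasible instances this bound is at least of order $n^{3/2}$.

Exact methods have mostly been studied for tours with a given first customer. Vidal [5] obtained $O(n)$ time for an unlimited fleet and $O(nm)$ for a limited one, and Gibbons et al. [6] extended the linear-time split to further side constraints. With a prescribed fleet, the problem is a shortest $m$-link path problem in a Monge graph. That problem was studied by Bein et al. [7], Aggarwal et al. [8], Schieber [9] and Wan [10]. Chi and Lian [11] recently solved it in $O(n\log(\min\{m-1,n-m\}+2))$ time. They also combined their algorithm with the classical rotation step of [12,13] to solve a circular problem on polygons in $O(n\log n)$ time. The same combination applies to *Split*(T), and $O(n\log n)$ is the best earlier worst-case bound of which we are aware.

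In this study, we solve *Split*(T) to optimality in deterministic $O(n\log\log n)$ time. To go below $n\log n$, we use a property which is stronger than the Monge condition: the relaxed problem is a shortest path problem in a planar network of linear size. The lengths in this network depend on the unknown multiplier, so it cannot be compressed directly. We show that where routes can be long, the multiplier acts on almost all arcs as a node price. Where routes must be short, $O(\log\log n)$ trial multipliers suffice to make almost all the required distances affine in the multiplier.

Several ideas are borrowed. Merging intervals in pairs, with a bounded change in the number of routes at each merge, is due to Chi and Lian [11]. Making the tests of a parametric search cheaper as it proceeds is due to Frederickson (see [14], and [15] for graphs with small separators). Planar pieces of polylogarithmic size were used by Italiano et al. [16]. The planar algorithms that we call are stated in Section 4.1.

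Section 2 defines the problem and settles feasibility. Section 3 presents the relaxation, and Section 4 the search for the multiplier. Section 5 deals with the circularity of the tour and proves the main theorem. Section 6 concludes.

## 2. The splitting of a giant tour

### 2.1. Definitions

Let $T=(T_1,\dots,T_n)$ be a giant tour, let $0$ be the depot, and let $q_i\in[0,Q]$ be the demand of $T_i$. Returning to the depot after $T_i$ costs
$$\delta_i=c(T_i,0)+c(0,T_{i+1})-c(T_i,T_{i+1}).$$
No assumption is made on the travel costs $c$. We extend $q$ and $\delta$ to $\mathbb Z$ with period $n$, and put
$$f(i)=\max\{j\le i+n:\ q_{i+1}+\dots+q_j\le Q\}.$$
Two pointers compute $f$ in $O(n)$ time. We only use the properties
$$i<f(i)\le i+n,\qquad f(i)\le f(i+1),\qquad f(i+n)=f(i)+n. \tag{1}$$

Intervals of positions are sets of integers, and logarithms are binary. Arithmetic operations and comparisons on real numbers take unit time.

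### 2.2. Formulation of the split problem

A *split vector* is a sequence of integers $(v_k)_{k\in\mathbb Z}$ such that
$$v_k<v_{k+1}\le f(v_k),\qquad v_{k+m}=v_k+n.$$
Its cost is $c(v)=\sum_{k=0}^{m-1}\delta_{v_k}$. Read modulo $n$, these sequences are exactly the feasible split vectors of [4]. The problem *Split*(T) is to find one of least cost.

A *chain* from $a$ to $b$ is a sequence $a=x_0<\dots<x_k=b$ with $x_{i+1}\le f(x_i)$. We identify it with the set $P=\{x_0,\dots,x_{k-1}\}$. Its *size* is $|P|=k$ and its *weight* is $\delta(P)=\sum_{j\in P}\delta_j$. By (1), inserting a position of $[a,b)$ into a chain gives another chain.

Feasibility is a circle-cover problem, for which a linear bound is classical (see Lee and Lee [17]). We include a proof for completeness.

**Proposition 1.** *In $O(n)$ time, one can find a position which belongs to some split vector, or prove that Split(T) is infeasible.*

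**Proof.** We may assume $1\le m\le n$. If $a$ belongs to a split vector, then $f^m(a)\ge a+n$ by monotonicity. Conversely, this inequality gives a chain from $a$ to $a+n$ of size at most $m$, and insertions bring the size to $m$.

Consider the tree on $[0,2n]$ with root $2n$ in which the parent of $i$ is $\min\{f(i),2n\}$. A depth-first search which keeps the current root path in an array finds the $m$-th ancestor of each node (or the root) in constant time. This tests the inequality for all $a\in[0,n)$. □

#### 2.2.1. An illustrative example

Take $n=6$, $m=3$, $Q=3$, unit demands and $(\delta_0,\dots,\delta_5)=(4,1,5,4,2,3)$. The best chain of size 3 from 0 to 6 is $(0,1,4,6)$, of weight 7. The optimal split uses the positions $1,4,5$ and costs 6. These positions lie in the successive intervals $[0,1]$, $[1,4]$ and $[4,6]$ of the chain. Our method follows this pattern: it finds a best chain first, and then searches its intervals.

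## 3. Lagrangian relaxation of the fleet size

### 3.1. The relaxed problem

Whereas [4] relaxes the capacity constraints, we relax the number of routes, as in [7,8]. For $a\le b$ and $\lambda\in\mathbb R$, let
$$L_{ab}(\lambda)=\min\{\delta(P)-\lambda|P|:\ P\text{ is a chain from }a\text{ to }b\}.$$
A minimiser is called *$\lambda$-optimal*. Its subchains are $\lambda$-optimal between their own ends.

The function $L_{ab}$ is concave and piecewise affine. Its left and right slopes are $-k^-_{ab}(\lambda)$ and $-k^+_{ab}(\lambda)$, where $k^-_{ab}$ and $k^+_{ab}$ are the least and greatest sizes of a $\lambda$-optimal chain. We call $\lambda$ *generic* if it is not a breakpoint of any $L_{ab}$, and we then write $k_{ab}(\lambda)$ for the common size. Generic values are dense.

To *evaluate* $L_{ab}$ at $\lambda$ is to compute its value and its one-sided slopes. The recurrence
$$L_{aj}(\lambda)=\min\{L_{ai}(\lambda)+\delta_i-\lambda:\ a\le i<j\le f(i)\}$$
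is a sliding-window minimum, which a double-ended queue solves in $O(b-a)$ time [5]. Running it at $\lambda\pm\varepsilon$ gives the slopes and optimal chains of sizes $k^\pm_{ab}(\lambda)$. We call this a *direct* evaluation. Here $\varepsilon$ is an infinitesimal, so that lengths are pairs compared lexicographically. The same device gives slopes in all the shortest path computations below.

The next two propositions are forms of known facts on Monge graphs [8,10,11].

**Proposition 2.** *Let $(x_0,\dots,x_l)$ and $(y_0,\dots,y_k)$ be chains with $x_0\le y_0$, $y_k\le x_l$ and $1\le l\le k$, and let $0\le d\le k-l$. In linear time one can build a chain of size $l+d$ from $y_0$ to $x_l$ and a chain of size $k-d$ from $x_0$ to $y_k$, with the same total weight as the two given chains.*

**Proof.** Let $i\ge0$ be the least index with $y_{i+d+1}\le x_{i+1}$. It exists because $l-1$ qualifies. We have $x_i\le y_{i+d}$, by minimality if $i>0$ and by $x_0\le y_0$ otherwise. Hence
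$$x_i\le y_{i+d}<y_{i+d+1}\le x_{i+1}\le f(x_i)\le f(y_{i+d}).$$
The required chains are $(y_0,\dots,y_{i+d},x_{i+1},\dots,x_l)$ and $(x_0,\dots,x_i,y_{i+d+1},\dots,y_k)$. □

**Proposition 3.** *Let $\lambda$ be generic, let $P$ be a $\lambda$-optimal chain from $A$ to $B$, and let $A\le a\le b\le B$. Then $k_{ab}(\lambda)$ and $|P\cap[a,b)|$ differ by at most one.*

**Proof.** We first show that $k_{ab}(\lambda)$ is monotone under inclusion of intervals. It suffices to consider two nested intervals with a common end. Suppose that the optimal size is $l$ on the outer interval and $k>l$ on the inner one. Apply Proposition 2 to two optimal chains, with $d=k-l$ if the left end is common and with $d=0$ otherwise. We obtain chains on the same two intervals, with their sizes exchanged and the same total weight. Both must be optimal, which contradicts genericity.

Now let $a<b$ and $t=|P\cap[a,b)|$. The shortest subchain of $P$ which covers $[a,b]$ has size at most $t+1$. If $t\ge1$, the subchain between the extreme elements of $P\cap[a,b)$ has size $t-1$. Both are optimal, so monotonicity gives $t-1\le k_{ab}(\lambda)\le t+1$. □

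### 3.2. Tests and gaps

Until the end of Section 4, we seek a least-weight chain of size $m$ from $0$ to $n$, assuming that a chain of that size exists. We restrict the positions to $[0,n]$ and replace $f(i)$ by $\min\{f(i),n\}$.

Call $\lambda$ *valid* if $k^-_{0n}(\lambda)\le m\le k^+_{0n}(\lambda)$. Given a valid $\lambda$, a direct evaluation and Proposition 2 produce a $\lambda$-optimal chain of size $m$ in $O(n)$ time. This chain has least weight among those of size $m$. **The search therefore stops as soon as it meets a valid multiplier.**

As long as it runs, it keeps an open real interval $I=(\alpha,\beta)$ such that
$$k^+_{0n}(\alpha)<m<k^-_{0n}(\beta). \tag{2}$$
Let $M=1+\sum_{j=0}^{n-1}|\delta_j|$. Optimal chains have the least possible size at $-M$, and size $n$ at $M$. So either one of these two values is valid, or we can start with $I=(-M,M)$.

A *test* of $\lambda\in I$ evaluates $L_{0n}$ at $\lambda$. If $\lambda$ is not valid, it replaces one end of $I$ by $\lambda$ so that (2) is kept. To *thin* a list of numbers is to test repeatedly the median of its members which lie in $I$. Each test at least halves their number, and the median selections take time linear in the list overall.

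Let $\varphi$ be a concave piecewise affine function on $I$ with integer slopes. Its *gap* is its first slope minus its last slope on $I$. This is the number of its breakpoints in $I$, each counted with multiplicity equal to the drop in slope. Gaps never increase when $I$ shrinks.

Write $\gamma(a,b)$ for the gap of $L_{ab}$. For $a\le j\le b$ and generic $\lambda$, Proposition 3 shows that $k_{ab}$ and $k_{aj}+k_{jb}$ differ by at most two. Applying this near both ends of $I$ gives
$$\gamma(a,b)\le\gamma(a,j)+\gamma(j,b)+4. \tag{3}$$

If $\varphi$ has a positive gap, the lines which extend its first and last pieces meet at an abscissa $\xi$, called its *crossing point*. The following is the method of Eisner and Severance [18].

**Proposition 4.** *If $\varphi$ has gap $\gamma>0$, then $\xi\in I$, and the gaps of $\varphi$ on $(\alpha,\xi)$ and on $(\xi,\beta)$ are both at most $\gamma-1$. For any $\gamma\ge0$, all breakpoints in $I$ and their multiplicities are found with $O(1+\gamma)$ evaluations. At $\alpha$ and $\beta$, only the slopes facing $I$ are needed.*

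**Proof.** Both lines majorise $\varphi$. The first touches it at the first breakpoint in $I$, and the second at the last one. Hence $\xi$ lies weakly between these breakpoints, and each open subinterval misses one of them.

To find all breakpoints, evaluate at $\alpha$ and $\beta$. If the gap is positive, evaluate at $\xi$ and recurse on both sides. The two new gaps are smaller than $\gamma$ and sum to at most $\gamma$. By induction, a gap $\gamma\ge1$ requires at most $2\gamma-1$ interior evaluations. □

## 4. The search for the multiplier

### 4.1. Overview and planar tools

The search first narrows $I$ with $O(\log\log n)$ direct tests. It then builds a structure in which a test costs $O(n/\log^2n)$, and finishes with $O(\log^2n)$ such tests. We set
$$w=\text{the least power of two}\ \ge\log^{12}n,\qquad W=w^3,\qquad r=\lceil\log^8n\rceil.$$
We assume $n\ge W^2$. This fails only for bounded $n$, where enumeration suffices.

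We use four published results on planar digraphs with $N$ nodes, $O(N)$ arcs and nonnegative lengths. All the algorithms are deterministic.

**(P1)** (Klein [19].) Given a face, after $O(N\log N)$ preprocessing time, the distance from any node of that face to any node is returned in $O(\log N)$ time.

**(P2)** (Klein et al. [20] with [19]; see [22, Section 2.1].) The arcs can be partitioned in linear time into $O(1+N/r)$ *pieces*, forming an $r$-division with few holes. Each piece has $O(r)$ arcs and $O(\sqrt r)$ *boundary nodes*, which include all the nodes it shares with other pieces. The *table* of a piece lists the distances inside it between its boundary nodes. All tables are computed in $O(N\log r)$ total time.

**(P3)** (Fakcharoenphol and Rao [21]; for prices and additional arcs see Gawrychowski and Karczmarz [22, Section 6].) Take some of these tables, viewed as complete digraphs, and some additional arcs. Let $K$ be the total number of table rows and additional arcs. Given node prices $\pi$, change each table entry $D(x,y)$ to $D(x,y)+\pi(y)-\pi(x)$. If the changed entries and the lengths of the additional arcs are nonnegative, then single-source distances in the union are computed in $O(K\log^2K)$ time.

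**(P4)** (Mozes et al. [23], with the deterministic tie-breaking of [24].) A shortest directed cycle is found in $O(N\log\log N)$ time.

### 4.2. Narrowing the interval

**Lemma 1.** *In $O(n\log W)$ time, one can shrink $I$, modify $f$ and $\delta$, and find a set $U$ of at most $n/W^2$ positions, so that $\delta_j\ge\beta$ for all $j\in[0,n)\setminus U$. For every $\lambda\in I$, the $\lambda$-optimal chains from $0$ to $n$ are unchanged.*

**Proof.** Thin the list $\delta_0,\dots,\delta_{n-1}$ with $2\log W$ direct tests. Let $U=\{j:\delta_j\in I\}$ and $Z=\{j:\delta_j\le\alpha\}$. For $\lambda\in I$, every optimal chain from $0$ to $n$ contains $Z$, since inserting a missing element would improve it.

Replace $f(i)$ by the minimum of $f(i)$ and the first element of $Z$ after $i$, if there is one. The new $f$ is nondecreasing and satisfies $f(i)>i$ for $i<n$. Its chains from $0$ to $n$ are exactly the old chains which contain $Z$. Finally, set $\delta_j=\beta$ for $j\in Z$, which adds the same constant to all their weights. □

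We work with the modified instance for the rest of this section. The invariant (2) is preserved, because it depends only on the slopes of $L_{0n}$ on $I$. The set $U$ stays fixed when $I$ shrinks further.

Divide $[0,n]$ at the multiples of $W$ into *blocks*. A block $[A,B]$ is *good* if $\gamma(A,B)=0$ and $[A,B)\cap U=\emptyset$.

**Lemma 2.** *In $O(n\log W)$ time, one can shrink $I$ and identify a family of good blocks which omits at most $2n/W^2$ blocks.*

**Proof.** For $i=0,\dots,\log W$, divide $[0,n]$ at the multiples of $2^i$ into $N_i=\lceil n/2^i\rceil$ intervals. We arrange that their gaps sum to at most $N_i$. For $i=0$, all gaps are zero.

By (3), the gaps at level $i+1$ sum to at most $N_i+4N_{i+1}\le6N_{i+1}$. Proposition 4, with direct evaluations, lists all their breakpoints with multiplicity in $O(N_{i+1}2^{i+1})=O(n)$ time. Three direct tests thin this list to at most $N_{i+1}$ members.

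At the last level, $O(\log W)$ further tests leave at most $n/W^2$ breakpoints in $I$. Each of them, and each element of $U$, spoils one block. □

### 4.3. The planar network

Let $\rho_j(\lambda)=\max\{\delta_j-\lambda,0\}$. The network has the nodes $0,\dots,n$. For each $j<n$, it has a *forward arc* $j\to f(j)$ of length $\rho_j(\lambda)$ and a *back arc* $j+1\to j$ of length zero. Networks of this kind are classical for covering problems with consecutive ones (see Veinott and Wagner [25]). Let $D_{ab}(\lambda)$ be the least length of a walk from $a$ to $b$ which visits no node smaller than $a$.

**Proposition 5.** *For $a<b$, we have $L_{ab}(\lambda)=D_{ab}(\lambda)+\sum_{j\in[a,b)}\min\{\delta_j-\lambda,0\}$.*

**Proof.** A step $x,x'$ of a chain is simulated by the forward arc at $x$, followed by back arcs down to $x'$. Thus a chain $P$ gives a walk of length $\sum_{j\in P}\rho_j(\lambda)$.

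Conversely, stop a walk when it first reaches a node $\ge b$. Call the tail of a forward arc a *record* if it exceeds all earlier such tails. The first record is $a$, and every later node is at most the image under $f$ of the preceding record. So the records, followed by $b$, form a chain whose $\rho$-weight is at most the length of the walk. Hence $D_{ab}(\lambda)=\min_P\sum_{j\in P}\rho_j(\lambda)$.

In this minimum, and in the one defining $L_{ab}$, we may assume by insertion that $P$ contains every $j\in[a,b)$ with $\delta_j<\lambda$. For such chains the two objectives differ by the stated sum. □

We now choose where to cut the network. A position $j<n$ is *narrow* if $f(j)-j\le w$, and *wide* otherwise. If $[A,B]$ is a block and $[A,B)$ contains a narrow position, the interval from the first to the last such position is the *core* of the block.

The *greedy points* are $g_0=0$ and $g_{i+1}=f(g_i)$, up to $n$. The numbers $f(g_i)-g_i$ sum to $n$. Hence at most $n/w$ greedy points are wide. Moreover, there is a residue $i_0$ for which these numbers sum to at most $n/w$ over $i\equiv i_0\pmod w$. The *cuts* are:

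- the positions $0$ and $n$;
- the ends of the cores;
- the points $g_i$ with $i\equiv i_0\pmod w$ which lie in no core.

Put $S(0)=\{0\}$, and $S(s)=[s,f(s)]$ for every other cut $s$. There are $O(n/W)$ ends of cores, and they are narrow. Therefore
$$\sum_{s\text{ a cut}}|S(s)|=O(n/w). \tag{4}$$

An interval $[s,t]$ between consecutive cuts is a *group*. It is *narrow* if it is a core, and *wide* otherwise. The interior of a wide group meets no core. It thus contains only wide positions, and fewer than $w$ greedy points.

The graph $H_{st}$ of a group has the nodes $[s,f(t)]$, the back arcs between them, and the forward arcs with tails in $[s,t]$. It is strongly connected. By (4), these graphs have total size $O(n)$, and they are built in $O(n)$ time.

**Proposition 6.** *The graph $H_{st}$ has a plane embedding in which $S(s)$ lies on one face.*

**Proof.** Form a cylinder from $\mathbb R\times[0,1]$ by identifying $(x,0)$ with $(x,1)$. Place the node $j$ at $(j,0)$, and draw the back arcs along this line. Draw the forward arc at $j$ as the segment from $(j,0)$ to $(f(j),1)$. These segments do not cross, because $f$ is nondecreasing. The open region to the left of the first segment contains no arc, and it touches $(j,1)$ for all $s\le j\le f(s)$. A cylinder embeds in the plane. □

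A *transfer* through $[s,t]$ at $\lambda$ takes values $d(x)\in[0,\infty]$ for $x\in S(s)$ and returns
$$d'(y)=\min_{x\in S(s)}\{d(x)+\varphi_{xy}(\lambda)\},\qquad y\in S(t),$$
where $\varphi_{xy}(\lambda)$ is the distance from $x$ to $y$ in $H_{st}$.

**Proposition 7.** *Let $a<b$ be cuts. Start with the value $0$ at $a$ and $\infty$ on the rest of $S(a)$, and perform in order the transfers through the groups of $[a,b]$. The final value at $b$ is $D_{ab}(\lambda)$.*

**Proof.** Every finite value is the length of a walk from $a$ through nodes $\ge a$, so the final value is at least $D_{ab}(\lambda)$.

Conversely, take a chain from $a$ to $b$ of least $\rho$-weight. For each cut $s\in[a,b]$, let $x_s$ be its first term $\ge s$. Then $x_a=a$ and $x_b=b$. For $s>a$, the preceding term is smaller than $s$, so $x_s\in S(s)$. For a group $[s,t]$, the steps between $x_s$ and $x_t$ start in $[s,t)$, so the walk which simulates them lies in $H_{st}$. Summing over the groups gives the reverse inequality. □

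### 4.4. The narrow groups

**Lemma 3.** *Let the group $[s,t]$ be the core of a good block $[A,B]$. For all $x\in S(s)$ and $y\in S(t)$, the function $\varphi_{xy}$ is concave and piecewise affine on $I$, has integer slopes, and has gap at most 6.*

**Proof.** For $\lambda\in I$, each forward arc of $H_{st}$ has length $\delta_j-\lambda>0$. So $\varphi_{xy}$ is a minimum of finitely many affine functions with integer slopes. It vanishes if $x\ge y$, so assume $x<y$.

Since $L_{AB}$ is affine on $I$, a chain $P$ from $A$ to $B$ which is optimal at one point of $I$ is optimal on all of $I$. For every $u$,
$$|P\cap[u,f(u)]|\le2. \tag{5}$$
Indeed, the middle one of three consecutive elements in this range could be deleted, and this would improve $P$.

Fix a generic $\lambda\in I$ and a shortest path from $x$ to $y$. Let $u_0,\dots,u_k$ be the tails of its forward arcs, in order. Back arcs are free and forward arcs are not. Hence each forward arc starts below $y$ and ends beyond all nodes visited before it. Using the monotonicity of $f$, we get
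$$u_0\le x<f(u_0),\qquad u_i<u_{i+1}\le f(u_i),\qquad u_k<y\le f(u_k).$$

Thus $(u_0,\dots,u_k)$ is a chain of size $k$ inside $[s,t]$. It is $\lambda$-optimal, since any chain with the same ends can be simulated in $H_{st}$. By Proposition 3, $k$ is within one of $|P\cap[u_0,u_k)|$. Furthermore,
$$|P\cap[u_0,u_k)|-|P\cap[x,y)|=|P\cap[u_0,x)|-|P\cap[u_k,y)|,$$
and the right side lies in $[-2,2]$ by (5).

So $k$ is within three of $|P\cap[x,y)|$, which does not depend on $\lambda$. If $\varphi_{xy}$ is differentiable at $\lambda$, its slope there is $-(k+1)$. Its slopes on $I$ therefore differ by at most 6. □

Applying Proposition 4 to each pair $(x,y)$ separately would be too slow. We treat all pairs together, evaluating only at the ends of $I$.

**Lemma 4.** *After $O(n\log W)$ preprocessing time, which may shrink $I$, the times needed for one transfer through each narrow group, at any multipliers in $I$, sum to $O(n/w)$.*

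**Proof.** Initially, call a narrow group *active* if its block is one of the good blocks of Lemma 2. Repeat the following round six times.

1. For each active group, apply (P1) at $\alpha+\varepsilon$ and at $\beta-\varepsilon$, with the face of Proposition 6. This gives the first and last pieces of its at most $(w+1)^2$ functions $\varphi_{xy}$.
2. List the crossing points of all these functions which have a positive gap. There are $O(n)$ of them.
3. Thin this list with $O(\log W)$ direct tests, until at most $n/W^2$ members remain in $I$. Deactivate the groups to which these members belong.

There are $O(n/W)$ narrow groups, and their graphs have size $O(W)$. A round therefore takes $O(n\log W)$ time.

If a group stays active, the new interval lies on one side of each of its crossing points. By Proposition 4, each of its positive gaps decreases. By Lemma 3, after six rounds all the functions of the active groups are affine on $I$. One more application of (P1) gives their coefficients, which we store.

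A transfer through an active group now takes $O(w^2)$ time, and these times sum to $O(nw^2/W)=O(n/w)$. At most $8n/W^2$ narrow groups are inactive. For each of them we use Dijkstra's algorithm, in $O(W\log W)$ time. This adds $O(n\log W/W)=O(n/w)$. □

### 4.5. The wide groups

**Lemma 5.** *After $O(n\log r)$ preprocessing time, the times needed for one transfer through each wide group, at any multipliers in $I$, sum to $O(n/\log^2n)$.*

**Proof.** *Bounding the degrees.* In $H_{st}$, replace the forward arc at $j$ by a new node $j^\circ$, an arc $j\to j^\circ$ of length $\rho_j(\lambda)$, and one arc of length zero leaving $j^\circ$. The latter goes to $(j+1)^\circ$ if that node exists and $f(j+1)=f(j)$. Otherwise it goes to $f(j)$.

Distances between the original nodes are unchanged, and every node now meets at most four arcs. The graph remains planar, as one sees by placing $j^\circ$ at the midpoint of the segment drawn in Proposition 6.

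*The multiplier as a price.* Let $\ell(j)$ be the index of the last greedy point $\le j$, and let $\ell(j^\circ)=\ell(j)+1$. Fix $\lambda_0\in I$. Call an arc $x\to y$ *ordinary* if, for all $\lambda\in I$,
$$\operatorname{length}_\lambda(x,y)=\operatorname{length}_{\lambda_0}(x,y)+(\lambda_0-\lambda)\bigl(\ell(y)-\ell(x)\bigr), \tag{6}$$
and *exceptional* otherwise. We examine the four kinds of arcs.

- An arc $j\to j^\circ$ is ordinary if $j\notin U$, since its length is then $\delta_j-\lambda$.
- A back arc $j+1\to j$ is ordinary unless $j+1$ is a greedy point.
- An arc $j^\circ\to(j+1)^\circ$ is ordinary unless $j+1$ is a greedy point.
- For an arc $j^\circ\to f(j)$, let $g_i\le j<g_{i+1}$. Then $g_{i+1}\le f(j)\le f(g_{i+1})$. So $\ell(f(j))=i+1$, and the arc is ordinary, unless $f(j)$ is the greedy point $g_{i+2}$.

Hence a graph has $O(1)$ exceptional arcs for each of its nodes which is greedy or belongs to $U$. The original nodes outside the interior of the group lie in $S(s)\cup S(t)$, and the greedy points in the interior are wide. By (4) and Lemma 1, the wide groups have $O(n/w)$ exceptional arcs in total.

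*Compression.* Apply (P2) to each graph with the lengths at $\lambda_0$. This takes $O(n\log r)$ time overall. Call a piece *open* if one of its arcs is exceptional or meets $S(s)\cup S(t)$, and *closed* otherwise. As the degrees are bounded, there are $O(n/w)$ open pieces, with $O(nr/w)$ arcs in total. There are $O(n/w)$ groups, so the closed pieces have $O(n/\sqrt r+n\sqrt r/w)$ boundary nodes, counted with multiplicity. Both quantities are $O(n/\log^4n)$.

*The transfer.* Given $\lambda\in I$, put $\pi(x)=(\lambda_0-\lambda)\ell(x)$. Along any path in a closed piece, (6) telescopes. Thus $D(x,y)+\pi(y)-\pi(x)$ is exactly the distance from $x$ to $y$ inside that piece at $\lambda$. In particular, it is nonnegative.

Apply (P3) to the tables of the closed pieces of the group. As additional arcs, take those of its open pieces with their lengths at $\lambda$, and arcs of length $d(x)$ from a new source to the nodes $x\in S(s)$. The distances from the source to $S(t)$ are the values $d'(y)$. Over all wide groups, the time is $O((n/\log^4n)\log^2n)$. □

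### 4.6. Completing the search

For $\lambda\in I$, only positions of $U$ contribute to the sum in Proposition 5. We store these positions with their groups. Propositions 5 and 7 and Lemmas 4 and 5 then have the following consequence.

Each group can be assigned a *charge* of at least one, with total $O(n/\log^2n)$, so that for any cuts $a<b$ the function $L_{ab}$ is evaluated in time proportional to the charges of the groups in $[a,b]$. We call this a *fast* evaluation. It is available at all points of $I$, and at $\alpha+\varepsilon$ and $\beta-\varepsilon$. In particular, a *fast test* takes $O(n/\log^2n)$ time.

**Lemma 6.** *If there is a chain of size $m$ from $0$ to $n$, then one of least weight is found in $O(n\log\log n)$ time.*

**Proof.** Carry out Lemmas 1, 2, 4 and 5, in this order. This takes $O(n\log\log n)$ time. All further tests are fast.

Thin the list $(\delta_j)_{j\in U}$ until none of its members lies in $I$. Divide each group at its greedy points. This gives at most $W$ intervals per group, and each of them, say $[a,b]$, satisfies $b\le f(a)$. Hence
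$$L_{ab}(\lambda)=\delta_a-\lambda+\sum_{a<j<b}\min\{\delta_j-\lambda,0\},$$
which is affine on $I$.

We now proceed in rounds, each starting from a partition of $[0,n]$ into intervals of gap zero. A round merges disjoint pairs of adjacent intervals. By (3), each merged interval has gap at most 4, so $O(1)$ evaluations find its breakpoints. We thin the list of all these breakpoints until none lies in $I$. This takes $O(\log n)$ fast tests, hence $O(n/\log n)$ time apart from the median selections. All gaps are then zero again.

In the first $\log W$ rounds, we merge inside the groups and find breakpoints by direct evaluations. Each such round takes $O(n)$ time. After these rounds, the intervals are the groups.

In the next $O(\log n)$ rounds, we merge across groups and use fast evaluations. The intervals of a round share no group, so the evaluations cost $O(n/\log^2n)$ per round. There are $O(n/w)$ breakpoints. Each such round therefore takes $O(n/\log n)$ time.

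If all the rounds were completed, we would have $\gamma(0,n)=0$, contrary to (2). So the search stops at a valid multiplier within $O(n\log\log n)$ time. Section 3.2 then gives the chain. By Lemma 1, it is also optimal for the unmodified instance. □

## 5. The optimal split of a circular tour

### 5.1. Releasing the first position

We return to the original periodic $f$ and $\delta$. A least-weight chain of size $m$ from $a$ to $a+n$ extends periodically to a split vector $v$ with $v_0=a$. This vector is cheapest among those which contain $a$. The next statement adapts the interlacing argument of Boyce et al. [12].

**Proposition 8.** *Some optimal split vector $u$ satisfies $v_k\le u_k\le v_{k+1}$ for all $k$.*

**Proof.** Since $f$ is nondecreasing, the termwise minimum $x\wedge y$ and maximum $x\vee y$ of two split vectors are split vectors. Moreover, $c(x\wedge y)+c(x\vee y)=c(x)+c(y)$.

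Take an optimal $x$, indexed so that $x_{-1}<a\le x_0$. Then $x\wedge v$ contains $a$, so it costs at least $c(v)$. Hence $y=x\vee v$ is optimal. It satisfies $y\ge v$ and $y_{-1}<a$.

Let $v^+_k=v_{k+1}$. The term of index $-1$ of $y\vee v^+$ equals $a$, so this vector costs at least $c(v)=c(v^+)$. Hence $u=y\wedge v^+$ is optimal, and $v\le u\le v^+$. □

**Lemma 7.** *Given $v$, an optimal split vector is found in $O(n\log\log n)$ time.*

**Proof.** For $0\le k<m$ and $j\in[v_k,v_{k+1}]$, create two nodes $\mathrm{in}(k,j)$ and $\mathrm{out}(k,j)$. Identify $\mathrm{in}(m,j+n)$ with $\mathrm{in}(0,j)$. Join $\mathrm{in}(k,j)$ to $\mathrm{out}(k,j)$ by an arc of length $\delta_j+M>0$. Add the following arcs of length zero:

- $\mathrm{out}(k,j)\to\mathrm{out}(k,j-1)$ for $v_k<j<v_{k+1}$;
- $\mathrm{in}(k,j)\to\mathrm{in}(k,j-1)$ for $v_k+1<j\le v_{k+1}$;
- $\mathrm{out}(k,j)\to\mathrm{in}(k+1,\min\{f(j),v_{k+2}\})$ for $v_k\le j\le v_{k+1}$;
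- $\mathrm{out}(k,v_k)\to\mathrm{in}(k+1,v_{k+1})$.

We claim that a path of length zero leads from $\mathrm{out}(k,i)$ to $\mathrm{in}(k+1,j)$ if and only if $i<j\le f(i)$.

Suppose that $i<j\le f(i)$. If $j>v_{k+1}$, arcs of the third and second kinds give the path. If $j=v_{k+1}$, arcs of the first and fourth kinds do. Conversely, such a path implies $j\le f(i)$, by monotonicity and because $v_{k+1}\le f(v_k)$. Also $i\le v_{k+1}\le j$, so it remains to exclude $i=j=v_{k+1}$. The only arc leaving $\mathrm{out}(k,v_{k+1})$ leads to a position beyond $v_{k+1}$, and the arcs of the second kind stop at $v_{k+1}+1$. This proves the claim.

Draw the graph on the cylinder $\mathbb R\times(\mathbb R/m\mathbb Z)$, with $\mathrm{in}(k,j)$ at $(j-v_k,k)$, with $\mathrm{out}(k,j)$ at $(j-v_k,k+\frac12)$, and with straight arcs. By monotonicity no two arcs cross, so the graph is planar. Every arc either rises or runs horizontally to the left, so a directed cycle winds around the cylinder at least once. A simple closed curve winds at most once. A simple directed cycle therefore uses exactly one arc $\mathrm{in}(k,u_k)\to\mathrm{out}(k,u_k)$ for each $k$.

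By the claim, the resulting $u$ is a split vector, and the cycle has length $c(u)+mM$. Every split vector with $v\le u\le v^+$ arises in this way. The graph has $2(n+m)$ nodes and $O(n)$ arcs, and we may subdivide its arcs to make it simple. The lemma follows from (P4) and Proposition 8. □

### 5.2. The algorithm

**Algorithm 1.** Optimal split.

*Input:* the integer $m$, and the values $\delta_i$ and $f(i)$ for one period.
*Output:* an optimal split vector, or a report of infeasibility.

1. Find a position $a$ which belongs to a split vector (Proposition 1). If there is none, report infeasibility. Otherwise renumber the positions so that $a=0$.
2. Narrow the interval of multipliers (Lemmas 1 and 2).
3. Build the groups and prepare their transfers (Lemmas 4 and 5).
4. Merge intervals using fast tests (Lemma 6).
5. As soon as steps 2–4 meet a valid multiplier, leave them and build a best chain of size $m$ from $0$ to $n$ (Proposition 2).
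6. Return the split vector given by Lemma 7.

**Theorem 1.** *Let the costs $\delta_i$ be arbitrary real numbers and let $f$ satisfy (1). For every $m$, Algorithm 1 deterministically finds an optimal solution of Split(T), or proves that there is no feasible one, in $O(n\log\log n)$ time on a real RAM.*

**Proof.** By Proposition 1, step 1 decides feasibility in $O(n)$ time. In the feasible case, it guarantees that a chain of size $m$ from $0$ to $n$ exists. By Lemma 6, steps 2–5 find one of least weight. By Lemma 7, step 6 turns it into an optimal split vector. Both parts take $O(n\log\log n)$ time. □

### 5.3. Limited fleets and other constraints

**Corollary 1.** *The bound of Theorem 1 also holds when at most $m$ vehicles may be used and each of them incurs a fixed charge $F$.*

**Proof.** Add $F$ to every $\delta_i$. Let $z(k)$ be the optimal cost with exactly $k$ vehicles. By insertion, $z$ is finite exactly on an interval which ends at $n$.

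We first show that $z$ is convex. Merge two optimal split vectors, with $k-1$ and $k+1$ terms per period, into a nondecreasing sequence $(x_i)$. Every interval $(j,f(j)]$ contains a term of each vector, and no value occurs three times. Hence $x_i<x_{i+2}\le f(x_i)$. The terms of even index and those of odd index thus form two split vectors with $k$ terms per period. This gives $2z(k)\le z(k-1)+z(k+1)$.

Next, compute $k_0=k^-_{0n}(0)$ in $O(n)$ time. For the analysis, take a generic $\lambda<0$ so close to zero that $k_{0n}(\lambda)=k_0$ and that a minimiser $k^*$ of $z(k)-\lambda k$ also minimises $z$. Let $a\in[0,n)$ belong to an optimal split vector with $k^*$ terms per period. One period of this vector is a $\lambda$-optimal chain from $a$ to $a+n$. By Proposition 3 and periodicity, both $k^*$ and $k_0$ are within two of $k_{0a}(\lambda)+k_{an}(\lambda)$. So $|k^*-k_0|\le4$.

By convexity, $\min\{k^*,m\}$ is an optimal fleet size whenever the limited problem is feasible. It suffices to run Algorithm 1 for the at most nine values $\min\{k,m\}$ with $|k-k_0|\le4$, and to keep the best result. □

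Theorem 1 uses the capacities only through (1). Once $f$ has been computed, it therefore covers any constraints under which single customers are feasible and every consecutive part of a feasible route is feasible. An example is a limit on route length when the travel costs satisfy the triangle inequality.

## 6. Conclusion

We have shown that a circular giant tour can be split optimally into a prescribed number of capacitated routes in deterministic $O(n\log\log n)$ time. This replaces the feasibility guarantee of [4] by optimality, removes the dependence on $m$ and $h$, and improves on the $O(n\log n)$ bound which follows from the Monge structure.

The result is asymptotic. The planar subroutines and our choice of parameters carry large constants, and we report no computational experiments. Whether *Split*(T) can be solved in linear time, even with a given first customer, is left open.

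## References

[1] Beasley JE. Route first-cluster second methods for vehicle routing. Omega 1983;11:403–8.

[2] Prins C. A simple and effective evolutionary algorithm for the vehicle routing problem. Comput Oper Res 2004;31:1985–2002.

[3] Prins C, Lacomme P, Prodhon C. Order-first split-second methods for vehicle routing problems: a review. Transp Res Part C 2014;40:179–200.

[4] Bouzid MC, Aït Haddadene H, Salhi S. An integration of Lagrangian split and VNS: the case of the capacitated vehicle routing problem. Comput Oper Res 2017;78:513–25.

[5] Vidal T. Technical note: Split algorithm in O(n) for the capacitated vehicle routing problem. Comput Oper Res 2016;69:40–7.

[6] Gibbons E, Ventresca M, Ombuki-Berman BM. Split algorithm in linear time for the vehicle routing problem with simultaneous pickup and delivery and time windows. arXiv:2601.17572; 2026.

[7] Bein WW, Larmore LL, Park JK. The d-edge shortest-path problem for a Monge graph. Technical report; 1992.

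[8] Aggarwal A, Schieber B, Tokuyama T. Finding a minimum-weight k-link path in graphs with the concave Monge property and applications. Discrete Comput Geom 1994;12:263–80.

[9] Schieber B. Computing a minimum weight k-link path in graphs with the concave Monge property. J Algorithms 1998;29:204–22.

[10] Wan JZ. Finding a shortest M-link path in a Monge directed acyclic graph. arXiv:2408.00227; 2024.

[11] Chi S, Lian J. A deterministic O(n log n) algorithm for fixed-link shortest paths in concave Monge graphs. arXiv:2611.37194; 2026.

[12] Boyce JE, Dobkin DP, Drysdale RL, Guibas LJ. Finding extremal polygons. SIAM J Comput 1985;14:134–47.

[13] Aggarwal A, Klawe MM, Moran S, Shor P, Wilber R. Geometric applications of a matrix-searching algorithm. Algorithmica 1987;2:195–208.

[14] Frederickson GN, Zhou S. Optimal parametric search for path and tree partitioning. arXiv:1711.00599; 2017.

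[15] Fernández-Baca D, Slutzki G. Optimal parametric search on graphs of bounded tree-width. J Algorithms 1997;22:212–40.

[16] Italiano GF, Nussbaum Y, Sankowski P, Wulff-Nilsen C. Improved algorithms for min cut and max flow in undirected planar graphs. In: Proceedings of STOC; 2011.

[17] Lee CC, Lee DT. On a circle-cover minimization problem. Inf Process Lett 1984;18:109–15.

[18] Eisner MJ, Severance DG. Mathematical techniques for efficient record segmentation in large shared databases. J ACM 1976;23:619–35.

[19] Klein PN. Multiple-source shortest paths in planar graphs. In: Proceedings of SODA; 2005.

[20] Klein PN, Mozes S, Sommer C. Structured recursive separator decompositions for planar graphs in linear time. In: Proceedings of STOC; 2013.

[21] Fakcharoenphol J, Rao S. Planar graphs, negative weight edges, shortest paths, and near linear time. J Comput Syst Sci 2006;72:868–89.

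[22] Gawrychowski P, Karczmarz A. Improved bounds for shortest paths in dense distance graphs. In: Proceedings of ICALP; 2018. Section numbers refer to arXiv:1602.07013.

[23] Mozes S, Nikolaev C, Nussbaum Y, Weimann O. Minimum cut of directed planar graphs in O(n log log n) time. In: Proceedings of SODA; 2018. arXiv:1512.02068.

[24] Erickson J, Fox K, Lkhamsuren L. Holiest minimum-cost paths and flows in surface graphs. In: Proceedings of STOC; 2018.

[25] Veinott AF, Wagner HM. Optimal capacity scheduling I. Oper Res 1962;10:518–32.
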